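\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\w}{\widehat{\omega}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Generalisation of Gradient Descent with Weakly Convex Losses:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We revisit the generalisation error bound of Richards and Rabbat for gradient descent, which assumes that the empirical risk is weakly convex only at the iterates. We prove it in about a page, with its original conditions and constants. A Taylor expansion gives a quadratic recursion for the distance between the trajectories on two neighbouring samples. Multiplying this distance by a decreasing sequence, which acts as an effective sample size, cancels the quadratic term, so that a single inductive step finishes the argument. The bound obtained in this way is also sharper, and for a constant step size and $t$ iterations it lowers the required sample size by a factor of at least $\sqrt{t}$.
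\end{abstract}

\section{Introduction}
Models in machine learning are commonly trained by running gradient descent on the average loss over a sample, and are then judged by their expected loss on fresh data. The gap between the two, the generalisation error, can be studied through stability \cite{BE}: it is small whenever replacing one observation has little effect on the trained model. For smooth convex losses, a gradient step of moderate size never increases the distance between two models, and stability follows at once \cite{HRS}. For general smooth losses this distance can grow geometrically, and the resulting guarantees call for quickly decaying step sizes.

Richards and Rabbat \cite{RR} showed that only negative curvature is responsible for this growth, and that it is enough to control the curvature at the points which gradient descent visits. Their main theorem, restated below as Theorem~\ref{thm:RR}, gives a bound of the same order as in the convex case when the negative eigenvalues of the Hessian are small at those points and the sample is large. The proof \cite[Appendices B.1 and B.2]{RR} takes several pages and has two halves. The first derives a nonlinear recursion from an approximate co-coercivity inequality with a cubic error. The second unrolls this recursion and controls the squares of all earlier deviations by strong induction.

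In this work we give a proof which needs neither co-coercivity nor the unrolling of a nonlinear recursion. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Short Proof under Pointwise Weak Convexity.} The whole of \cite[Theorem 1]{RR} is obtained from one Taylor expansion and a three line induction, with no auxiliary lemmas (Theorem~\ref{thm:RR}, Appendix~\ref{app:proofs}).
\item \textbf{Bound with an Effective Sample Size.} The induction yields a bound of the same form as in the convex case, in which negative curvature lengthens the training time and variation of the Hessian shrinks the sample size. The tuning exponent of \cite{RR} is no longer needed (Theorem~\ref{thm:main}).
\end{itemize}

Section~\ref{sec:related} reviews earlier arguments. Section~\ref{sec:results} contains the setting, the results and the idea of the proof. Complete proofs are in Appendix~\ref{app:proofs}.

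\subsection{Related Work}
\label{sec:related}
We group earlier work according to the two halves of the proof.

\textbf{Expansiveness of the Gradient Update.}
Following two trajectories one step at a time is the method of \cite{HRS}; see \cite{CJY} for full batch gradient descent. The approximate co-coercivity of \cite{RR} was carried over to neural networks in \cite{RK,LJY,WLWYZ}. The alternative, which is to read the expansiveness off the Hessian, is classical in optimisation \cite{Polyak}. Within the stability literature, \cite{KL} combines Taylor's theorem with a Lipschitz Hessian, although the resulting bound involves the spectral norm rather than the smallest eigenvalue. Closest to our first step are the proof sketch of \cite{RK} and \cite[Lemma 9]{TT}, which use the spectrum of the Hessian on the segment joining two models. Our linearisation is a variant of these arguments, and we claim no novelty for it.

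\textbf{Closing the Recursion.}
The works \cite{RK,LJY,TT} control the curvature on that segment through the width of a network, together with, respectively, an a priori bound on the deviation, a preliminary stability estimate, and self-boundedness of the loss. For the general losses of \cite{RR} there is no width to exploit, and the a priori bound on the deviation does not decay with the sample size. A quadratic recursion therefore remains even after linearising. The weighted induction we use for it is the new part of the proof. It is a relative of Bihari's nonlinear Gronwall inequality \cite{Bihari} and its discrete versions \cite{WW}, in which a quadratic term likewise ends up in a denominator. We do not rely on any of these results.

\textbf{Notation}: We write $\|\cdot\|_2$ for the Euclidean norm of a vector and for the operator norm of a matrix. For symmetric matrices, $A \succeq B$ means that $A-B$ has no negative eigenvalue. Derivatives are taken in the model parameter. Empty sums equal $0$ and empty products equal $1$.

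\section{Setup and Generalisation Error Bounds}
\label{sec:results}
Section~\ref{sec:setup} fixes the learning problem, Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:sketch} explains how they are proved.

\subsection{Gradient Descent and Stability}
\label{sec:setup}
Let $Z_1,\dots,Z_N,Z_1',\dots,Z_N'$ be independent copies of a random data point $Z \in \mathcal{Z}$, and let $\ell:\mathbb{R}^p\times\mathcal{Z}\to\mathbb{R}$ be a loss with $\ell(\omega,Z)$ integrable for each $\omega$. The population and empirical risks are
\begin{align*}
r(\omega) := \E_Z[\ell(\omega,Z)]
\qquad\text{and}\qquad
R(\omega) := \frac1N\sum_{i=1}^N \ell(\omega,Z_i).
\end{align*}
From a fixed starting point $\w_0$ and with step sizes $\eta_s\ge 0$, gradient descent computes
\begin{align*}
\w_{s+1} = \w_s - \eta_s\nabla R(\w_s), \qquad s \ge 0.
\end{align*}
Write $\w_s^{(i)}$ for the iterates obtained from the same starting point when $Z_i$ is replaced by $Z_i'$. Exchanging $Z_i$ and $Z_i'$ preserves the joint law of the data, so $\E[\ell(\w_t,Z_i)] = \E[\ell(\w_t^{(i)},Z_i')]$. By independence, $\E[r(\w_t)] = \E[\ell(\w_t,Z_i')]$. Together these give the standard identity \cite{BE}
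\begin{align}
\label{equ:stability}
\E[R(\w_t)-r(\w_t)]
= \frac1N\sum_{i=1}^N \E\big[\ell(\w_t^{(i)},Z_i')-\ell(\w_t,Z_i')\big].
\end{align}

\subsection{Generalisation Error Bounds under Pointwise Weak Convexity}
\label{sec:bounds}
Both assumptions below come from \cite{RR}.

\begin{assumption}[Loss Regularity]
\label{ass:reg}
For every $z\in\mathcal{Z}$, the function $\ell(\cdot,z)$ is twice differentiable and $L$-Lipschitz, its gradient is $\beta$-Lipschitz, and its Hessian is $\rho$-Lipschitz, all with respect to $\|\cdot\|_2$.
\end{assumption}

\begin{assumption}[Pointwise Weak Convexity]
\label{ass:weak}
There are deterministic numbers $\epsilon_s\ge0$ such that, almost surely, $\nabla^2R(\w_s)\succeq-\epsilon_s I$ for all $s\ge0$.
\end{assumption}

In \cite{RR} the same lower bound is also imposed on the resampled risks at the resampled iterates, which we will not use. We can now state their main result.

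\begin{theorem}[Generalisation Error Bound, {\cite[Theorem 1]{RR}}]
\label{thm:RR}
Let Assumptions~\ref{ass:reg} and \ref{ass:weak} hold, let $t\ge1$ and $0\le\alpha\le1$, and put $a_s := 2\eta_s(\epsilon_s+4\beta/N)+\eta_s^{1/\alpha}$.\footnote{When $\alpha=0$ or $\eta_s=0$, powers of $\eta_s$ are read as limits in $[0,\infty]$.} Suppose that $\eta_k\beta\le 3/2$ and $\eta_k(\epsilon_k+2\beta/N)+\eta_k^{1/\alpha}<1/2$ for $0\le k\le t$, and that
\begin{align}
\label{equ:sample}
N\ge 24\rho L\exp\Big(\sum_{s=1}^t a_s\Big)\sum_{j=1}^t\eta_j^{1-\frac1{2\alpha}}\sum_{m=0}^{j-1}\eta_m .
\end{align}
Then
\begin{align*}
\E[R(\w_t)-r(\w_t)]\le\frac{4L^2}{N}\sum_{j=0}^{t-1}\exp\Big(\sum_{s=j+1}^{t-1}a_s\Big)\eta_j .
\end{align*}
\end{theorem}

It is easier to prove a stronger statement. Define the \emph{effective training time} $T_s$ and the \emph{effective sample size} $N_s$ by $T_0=0$, $N_0=N$ and
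\begin{align}
\label{equ:effective}
T_{s+1} := (1+\eta_s\epsilon_s)T_s+\eta_s,
\qquad
N_{s+1} := N_s-\rho L\eta_sT_s .
\end{align}

\begin{theorem}[Bound with an Effective Sample Size]
\label{thm:main}
Let Assumptions~\ref{ass:reg} and \ref{ass:weak} hold and let $t\ge1$. If $\eta_s\beta\le2$ for all $s<t$ and $N_t>0$, then
\begin{align*}
\big|\E[R(\w_t)-r(\w_t)]\big|\le\frac{2L^2T_t}{N_t}.
\end{align*}
\end{theorem}

Condition \eqref{equ:sample} ensures that $N_t\ge\frac{23}{24}N$, and so Theorem~\ref{thm:main} gives Theorem~\ref{thm:RR} for both signs of the error and with $48/23$ in place of $4$ (Appendix~\ref{app:RR}). For comparison, the bound for smooth convex losses is $2L^2\sum_{s<t}\eta_s/N$ \cite{HRS,CJY}.

To compare the two theorems, take $\eta_s=\eta>0$ and $\epsilon_s=\epsilon$, so that $T_s\le \eta s\,e^{\epsilon\eta t}$ for $s\le t$. Then $N\ge\rho L(\eta t)^2e^{\epsilon\eta t}$ implies $N_t\ge N/2$, and the generalisation error is at most $4L^2\eta t\,e^{\epsilon\eta t}/N$. On the other hand, the inequality $e^{x}\ge\sqrt{x}$ at $x=t\eta^{1/\alpha}$ shows that \eqref{equ:sample} requires $N\ge12\sqrt t\,\rho L(\eta t)^2e^{2\epsilon\eta t}$, whichever $\alpha$ is chosen. In particular, as long as $\epsilon\eta t$ stays bounded, Theorem~\ref{thm:main} allows $\eta t$ to be of order $\sqrt N$.

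\subsection{Proof Sketch of Theorem \ref{thm:main}}
\label{sec:sketch}
By \eqref{equ:stability} it is enough to bound $d_s=\|\w_s^{(i)}-\w_s\|_2$. Assumption~\ref{ass:weak} describes the Hessian at $\w_s$, so we expand the gradient around that point. This gives
\begin{align*}
d_{s+1}\le
\underbrace{(1+\eta_s\epsilon_s)d_s}_{\textbf{Linearised Update}}
+\underbrace{\tfrac{\rho}{2}\eta_sd_s^2}_{\textbf{Taylor Remainder}}
+\underbrace{2L\eta_s/N}_{\textbf{Resampling}} .
\end{align*}
Without the remainder we would have $d_s\le 2LT_s/N$. To make room for it we let the denominator decrease, and aim for $N_sd_s\le2LT_s$. Under this hypothesis, the remainder multiplied by $N_{s+1}$ is at most $\rho L\eta_sT_sd_s$, which is linear in $d_s$. By \eqref{equ:effective} it equals $(N_s-N_{s+1})d_s$, exactly the amount saved by lowering the weight from $N_s$ to $N_{s+1}$. Each remainder is thus cancelled at the step where it appears, and earlier iterates are never revisited.

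\begin{remark}[Standard Weak Convexity]
Suppose that $\nabla^2R\succeq-\epsilon I$ on all of $\mathbb{R}^p$. In Appendix~\ref{app:main} we may then take $H_s=\int_0^1\nabla^2R(\w_s+u\delta_s)\,du$, as in the proof sketch of \cite{RK}, and the remainder vanishes. For a constant step size with $\eta\beta\le2$, the generalisation error is therefore at most $\frac{2\eta L^2}{N}\sum_{k=0}^{t-1}(1+\eta\epsilon)^k$. This implies \cite[Theorem 5]{RR}, which supplies the generalisation term in the test error bound of that work.
\end{remark}

\section{Conclusion}
The generalisation error bound of \cite{RR} follows from linearising the gradient update at the current iterate and weighting the deviation by an effective sample size. The argument also shows that the exponent $\alpha$ and the terms in $\beta/N$ can be dropped from the statement. We have not addressed whether a sample size of order $(\eta t)^2$ is necessary under pointwise weak convexity, nor the case of stochastic gradients.

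\appendix

\section{Proofs of the Generalisation Error Bounds}
\label{app:proofs}
Section~\ref{app:main} proves Theorem~\ref{thm:main}, and Section~\ref{app:RR} deduces Theorem~\ref{thm:RR} from it.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
Fix $i$ and work on the almost sure event of Assumption~\ref{ass:weak}. Put $\delta_s=\w_s^{(i)}-\w_s$, $d_s=\|\delta_s\|_2$ and $H_s=\nabla^2R(\w_s)$.

\paragraph{Linearising the Update}
Let $s<t$. Subtracting the two updates and applying the fundamental theorem of calculus to $\nabla R$ gives
\begin{align*}
\delta_{s+1}
=(I-\eta_sH_s)\delta_s
-\eta_s\int_0^1\big(\nabla^2R(\w_s+u\delta_s)-H_s\big)\delta_s\,du
-\frac{\eta_s}{N}\big(\nabla\ell(\w_s^{(i)},Z_i')-\nabla\ell(\w_s^{(i)},Z_i)\big).
\end{align*}
The symmetric matrix $H_s$ has eigenvalues in $[-\epsilon_s,\beta]$. Since $\eta_s\beta\le2$, those of $I-\eta_sH_s$ lie in $[-1,1+\eta_s\epsilon_s]$. By Assumption~\ref{ass:reg}, the integrand has norm at most $\rho u d_s^2$ and each gradient of $\ell$ has norm at most $L$. Hence
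\begin{align}
\label{equ:recursion}
d_{s+1}\le d_s+\eta_s\Big(\epsilon_s+\frac\rho2d_s\Big)d_s+\frac{2L\eta_s}{N}.
\end{align}

\paragraph{Cancelling the Quadratic Term}
We claim that $N_sd_s\le2LT_s$ for $0\le s\le t$. Both sides vanish at $s=0$. Suppose that the claim holds for some $s<t$. As $0<N_t\le N_{s+1}\le N_s\le N$, we also have $N_{s+1}d_s\le2LT_s$. Multiplying \eqref{equ:recursion} by $N_{s+1}$ and then using \eqref{equ:effective},
\begin{align*}
N_{s+1}d_{s+1}
&\le N_{s+1}d_s+\eta_s\Big(\epsilon_s+\frac\rho2d_s\Big)2LT_s+2L\eta_s\\
&=(N_{s+1}+\rho L\eta_sT_s)\,d_s+2L(\eta_s\epsilon_sT_s+\eta_s)\\
&=N_sd_s+2L(T_{s+1}-T_s)\;\le\;2LT_{s+1}.
\end{align*}
This proves the claim. Thus $\|\w_t^{(i)}-\w_t\|_2\le2LT_t/N_t$ almost surely for every $i$. The loss is $L$-Lipschitz, so each expectation on the right of \eqref{equ:stability} is at most $2L^2T_t/N_t$ in absolute value. \qed

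\subsection{Proof of Theorem \ref{thm:RR}}
\label{app:RR}
Since $1+\eta_s\epsilon_s\le e^{a_s}$, the definition \eqref{equ:effective} gives
\begin{align}
\label{equ:time}
T_j=\sum_{m=0}^{j-1}\eta_m\prod_{s=m+1}^{j-1}(1+\eta_s\epsilon_s)
\le\sum_{m=0}^{j-1}\exp\Big(\sum_{s=m+1}^{j-1}a_s\Big)\eta_m .
\end{align}
For $j\le t$ we have $\eta_j^{1/\alpha}<1/2$, so $\eta_j<1$ and $\eta_j\le\eta_j^{1-\frac1{2\alpha}}$. Using \eqref{equ:time}, $a_s\ge0$ and then \eqref{equ:sample},
\begin{align*}
N-N_t=\rho L\sum_{j=1}^{t-1}\eta_jT_j
\le\rho L\exp\Big(\sum_{s=1}^ta_s\Big)\sum_{j=1}^t\eta_j^{1-\frac1{2\alpha}}\sum_{m=0}^{j-1}\eta_m
\le\frac N{24}.
\end{align*}
Theorem~\ref{thm:main} therefore applies, and together with \eqref{equ:time} at $j=t$ it yields
\begin{align*}
\big|\E[R(\w_t)-r(\w_t)]\big|
\le\frac{48}{23}\,\frac{L^2T_t}{N}
\le\frac{4L^2}{N}\sum_{j=0}^{t-1}\exp\Big(\sum_{s=j+1}^{t-1}a_s\Big)\eta_j ,
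\end{align*}
as required. \qed

\end{document}
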